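# HOW MANY DERIVATIVE SIGNS CAN BE TESTED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing the sign of the $(k+1)$th derivative of a regression function on $[0,1]$ when the signs of the first $k$ derivatives are maintained. The function has range at most one, the errors are Gaussian and the design density is continuous and positive. For alternating signs and $k\to\infty$, we obtain the asymptotic power envelope with its exact constant. Some violation of the next sign can be detected consistently if and only if $k=o(n^{1/5})$, and some violation of complete monotonicity if and only if $k=o(n^{1/3})$. An explicit linear test attains the envelope and remains asymptotically valid for homoscedastic errors with four moments. No sequence of signs has more than $(\kappa+o(1))n^{1/5}$ testable orders, for an explicit constant $\kappa$ which is attained. For the signs of the cosine, the number is only $\log n/\log 25+O(1)$.

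*Keywords:* Shape restrictions, $k$-monotonicity, complete monotonicity, power envelope, lower bounds, Laguerre functions.

## 1. INTRODUCTION

Qualitative hypotheses often come in a hierarchy. A utility function may be increasing, then also concave, then also prudent, then also temperate, and each step fixes the sign of one more derivative, see Eeckhoudt and Schlesinger [11]. Experiments have gone as far as the sixth order [7], and the limit of the hierarchy is the mixed risk aversion of Caballé and Pomansky [4]. Each step narrows the class of functions. This paper asks for how long a sample of size $n$ can notice the difference.

Consider the regression model
$$y_i=m(x_i)+u_i,\qquad E[u_i\mid x_i]=0,\qquad x_i\in[0,1].$$
The first example in Komarova and Hidalgo [16] is a set of restrictions on the derivatives $m^{(r)}$, $r\in R$, where $R$ is any finite set. They propose a joint test and state that it has power against local alternatives of order $n^{-1/2}$. Their set $R$ is fixed. We determine how far any test can go when $R=\{1,\dots,k'\}$ grows with $n$.

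Given signs $d=(d_1,d_2,\dots)$ with $d_r\in\{-1,1\}$, define
$$\mathcal M_k=\{m\in C^\infty[0,1]:\ d_r\,m^{(r)}\ge0\ \text{ for }1\le r\le k\},\qquad \mathcal M_\infty=\bigcap_k\mathcal M_k .$$
For $k<k'\le\infty$, we test
$$H_0:\ m\in\mathcal M_{k'}\qquad\text{against}\qquad H_1:\ m\in\mathcal M_k\setminus\mathcal M_{k'} .\tag{1.1}$$
These classes are cones, so a scale has to be fixed. We take alternatives whose range $|m(0)-m(1)|$ is at most one, and we also consider bounds on a derivative.

**Example 1 (alternating signs).** When $d_r=(-1)^r$, the members of $\mathcal M_k$ are $k$-monotone up to an additive constant, and those of $\mathcal M_\infty$ are completely monotone. Replacing $m$ by $-m$ gives the hierarchy of risk attitudes. Replacing $x$ by $1-x$ gives functions whose derivatives are all nonnegative.

**Example 2 (cyclic signs).** The derivatives of $\cos(\pi x/2)$ have the signs $-,-,+,+,-,-,\dots$. Functions with these signs are called cyclically monotone.

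Suppose that the errors are Gaussian and the design density $f_X$ is continuous and positive. In Example 1, as $k\to\infty$, the greatest power that a level $\alpha$ test of the next sign has at any alternative is
$$\Phi\left(\frac1\sigma\sqrt{\frac{nf_X(0)}{32\,k^5}}-z_\alpha\right)+o(1).$$
Beyond order $n^{1/5}$, therefore, every test has trivial power against every alternative. Testing all the remaining signs at once moves the barrier to $n^{1/3}$, and the signs of order above $3k$ then add nothing to the envelope.

No other choice of signs does better. Up to $o(n^{1/5})$, the number of testable orders is determined by how long $d$ stays alternating or constant. In Example 2 the number is logarithmic in $n$.

### 1.1. LITERATURE REVIEW ON THE SIGNS OF DERIVATIVES

Tests for restrictions of a fixed order include those of Dümbgen and Spokoiny [10], Baraud et al. [2], Chetverikov [5], Fang and Seo [12] and Sen [19], besides [16]. Juditsky and Nemirovski [15] give minimax lower bounds in this setting. Such bounds show that some alternative at a given distance from the null escapes detection. Ours show when all alternatives do. Giguelay and Huet [13] test $k$-monotonicity of a discrete distribution and Balabdaoui and Wellner [1] estimate a $k$-monotone density, again with $k$ fixed. We know of no earlier power envelope or testability threshold for a growing number of signs.

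The classes themselves are classical. Williamson [20] represents $k$-monotone functions as mixtures of truncated powers. Arbitrary sign sequences go back to Bernstein, see the survey by Boas [3], and cyclic signs were studied by Schoenberg [18]. The result closest to our Theorem 1 is the finite de Finetti theorem for exponential mixtures of Diaconis and Freedman [8], in which powers of order $k$ are within $O(1/k)$ of exponentials in total variation. For testing, we need the exact $L_2$ distance to the whole null cone, for any two orders on a bounded interval.

We borrow two general ideas. One is that a convex hypothesis is best tested by a linear functional determined by a closest pair, see Goldenshluger et al. [14]. The other is Dobrushin's [9] contraction argument for Markov kernels.

Section 2 gives the conditions and a finite sample bound. Section 3 treats alternating signs, Section 4 treats arbitrary signs and Section 5 concludes. The proofs are in Appendix A, and the lemmas that they use are in Appendix B.

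## 2. FRAMEWORK AND REGULARITY CONDITIONS

**Condition A1.** The pairs $(x_i,u_i)$ are independent and identically distributed. The density $f_X$ of $x_i$ is continuous and positive on $[0,1]$. Also, $E[u_i\mid x_i]=0$, $E[u_i^2\mid x_i]=\sigma^2>0$ and $Eu_i^4<\infty$.

**Condition A2.** The error $u_i$ is $N(0,\sigma^2)$ and independent of $x_i$.

Condition A1 is Condition C1 of [16] with continuity of $f_X$ added, and we assume it throughout. Our bounds on power use A2 with $\sigma$ and $f_X$ known, so they also constrain tests designed for wider models.

Write $\|g\|^2=\int_0^1g^2f_X$. Let $[m]_0=|m(0)-m(1)|$, and $[m]_s=\sup|m^{(s)}|$ for $s\ge1$. The integer $s\ge 0$ is fixed. Define
$$\Delta_s(k,k')=\sup_{m\in\mathcal M_k,\ [m]_s\le1}\ \inf_{g\in\mathcal M_{k'}}\|m-g\| .$$
Fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. Under A2, the *power envelope* for (1.1) is
$$\mathcal P_{n,s}(k,k')=\sup_\phi\ \sup_{m\in\mathcal M_k,\ [m]_s\le1}E_m\phi ,$$
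where $\phi$ ranges over randomized tests with $E_g\phi\le\alpha$ for all $g\in\mathcal M_{k'}$. A bound $[m]_s\le B$ would simply replace $\sigma$ by $\sigma/B$.

Distances and Gaussian rejection probabilities are continuous under uniform convergence. We therefore treat uniform limits of members of these sets, such as truncated powers, as members.

**Proposition 1.** *Under Conditions A1 and A2, for any signs and all $n$,*
$$\mathcal P_{n,s}(k,k')\le\alpha+\sqrt{\frac n{2\pi}}\ \frac{\Delta_s(k,k')}\sigma .\tag{2.1}$$
*For alternating signs and every $k\ge2$,*
$$\Delta_0(k,k+1)\le\frac{(\sup f_X)^{1/2}}{(4k^2-1)\sqrt{2k-3}} .\tag{2.2}$$

Theorem 1 below shows that (2.2) is asymptotically exact for the uniform design. The bound already matters at low orders. Take a uniform design with $n=1000$ and $\sigma=0.25$, as in the simulations of [16], and let $\alpha=0.05$. Proposition 1 gives the following limits, for all tests and all alternatives of range at most one.

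| Order $k+1$ of the tested sign | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| Power is at most | 0.89 | 0.41 | 0.25 | 0.17 | 0.13 |

## 3. ALTERNATING SIGNS

In this section $d_r=(-1)^r$.

### 3.1. THE DISTANCE BETWEEN THE CLASSES

Define, with the maximum taken over integers,
$$D_s(k,k')=\max_{k<j\le k'}\ j^{-s-1/2}\left(\frac1k-\frac1j\right).\tag{3.1}$$
The expression being maximized increases up to $j=k(2s+3)/(2s+1)$ and decreases afterwards.

**Theorem 1.** *Under Condition A1, as $k\to\infty$ and uniformly in $k<k'\le\infty$,*
$$\Delta_s(k,k')=(1+o(1))\sqrt{\frac{f_X(0)}{32}}\ D_s(k,k').$$

In particular,
$$\Delta_0^2(k,k+1)\sim\frac{f_X(0)}{32k^5},\qquad \Delta_0^2(k,3k)\sim\Delta_0^2(k,\infty)\sim\frac{f_X(0)}{216k^3}.$$

### 3.2. THE TEST AND THE POWER ENVELOPE

For $z\ge0$, let
$$E_\gamma(z)=(1-\gamma z)_+^{1/\gamma},\qquad E_0(z)=e^{-z}.$$
Apart from polynomials, $\mathcal M_k$ is generated by the dilations of $E_{1/(k-1)}$. Raising the order lowers $\gamma$. Once height and scale have been adjusted, a small change in $\gamma$ acts in the direction of the Laguerre function
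$$\psi(z)=(1-4z+2z^2)e^{-z}.$$
Our test uses a version of $\psi$ adapted to a finite order. With $v=z/(1+\gamma z)$, put
$$\psi_\gamma(z)=\frac{1+\gamma}{(1+\gamma z)^{2+1/\gamma}}\Big\{1-4(1+2\gamma)v+2(1+2\gamma)(1+3\gamma)v^2\Big\}.$$

Let $j$ attain the maximum in (3.1), and set
$$a=k-1,\qquad b=j-1,\qquad \Lambda=b+b^{3/4}.$$
Thus $\Lambda$ is of order $k$. With $\mathcal I$ the indicator function, define
$$W(x)=\Lambda\psi_{1/b}(\Lambda x)+\varepsilon\Lambda\,\mathcal I(x\le1/\Lambda)-2c_0\,\mathcal I(x\ge1/2),\tag{3.2}$$
where $\varepsilon=\Lambda^{-3}+\Lambda n^{-4/5}$ and $c_0$ is chosen so that $\int_0^1W=0$.

Divide $[0,1]$ into bins of length $h=1/\lceil n^{9/10}\rceil$. If $x_i$ lies in a bin $I$ containing $n_I$ observations, put
$$w_i=\frac1{n_I}\int_IW .\tag{3.3}$$
The test rejects when no bin is empty and
$$\sum_iw_iy_i<-z_\alpha\,\widehat\sigma\Big(\sum_iw_i^2\Big)^{1/2}.\tag{3.4}$$
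Here $\widehat\sigma^2=(2n)^{-1}\sum_i(y_{(i+1)}-y_{(i)})^2$, with the observations ordered by $x_i$.

Let $m^*$ be the positive multiple of $E_{1/a}(\Lambda x)$ with $[m^*]_s=1$. It belongs to $\mathcal M_k$. Finally, let
$$\delta_n=\frac1\sigma\sqrt{\frac{nf_X(0)}{32}}\ D_s(k,k').$$

**Proposition 2.** *Assume Condition A1, $k\to\infty$ and $k\le n^{2/5}$. For any fixed $B$, the test (3.4) rejects with probability at most $\alpha+o(1)$, uniformly over $m\in\mathcal M_{k'}$ with $[m]_0\le B$. At $m^*$, it rejects with probability at least $\Phi(\delta_n-z_\alpha)-o(1)$.*

**Theorem 2.** *Under Conditions A1 and A2, for any sequences with $k\to\infty$ and $k<k'\le\infty$,*
$$\mathcal P_{n,s}(k,k')=\Phi(\delta_n-z_\alpha)+o(1).$$

Substituting (3.1) gives the thresholds.

**Corollary 1.** *Assume A1, A2 and $k\to\infty$. Then $\mathcal P_{n,s}(k,k+1)$ tends to one if and only if $k/n^{1/(2s+5)}\to0$, and tends to $\alpha$ if and only if this ratio diverges. The same holds for $\mathcal P_{n,s}(k,\infty)$ with $n^{1/(2s+3)}$.*

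The smoothness assumed in [16] is three continuous derivatives. With a uniform bound on the third, the two thresholds are $n^{1/11}$ and $n^{1/9}$.

### 3.3. UNIFORM POWER

The envelope concerns the most visible alternative. When $s=0$, asking for uniform power changes the thresholds by at most logarithmic factors.

**Proposition 3.** *Assume Condition A1 and $k\ge\log n$. There are a constant $K$ and a test of (1.1) whose error probabilities tend to zero uniformly over null functions with $[m]_0\le1$, and over all $m\in\mathcal M_k$ with $[m]_0\le1$ and*
$$\inf_{g\in\mathcal M_{k'}}\|m-g\|\ge Kn^{-1/2}\log^2n .$$

For instance, if $\log n\le k\le n^{1/5}/\log n$, one test detects all violations of the next sign down to a vanishing fraction of the largest.

## 4. ARBITRARY SIGNS

Call an order $r\ge2$ a *turn* of $d$ if $d_{r+1}\ne d_{r-1}$. The sequences without turns are the alternating and the constant ones. In Example 2, every order $r\ge2$ is a turn. The distance between the classes decays geometrically in the number of turns.

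**Proposition 4.** *Assume Condition A1 and let $\vartheta=\sqrt3/2$. Suppose that $d$ has $p\ge1$ turns below $k$, the last of them at $r$. Then*
$$\Delta_0(k,\infty)\le K\vartheta^p .$$
*If $k$ is not itself a turn, then also*
$$\Delta_0(k,k+1)\le K\vartheta^p(k-r)^{-3}.$$
*The constant $K$ depends only on $f_X$.*

Fix a power $\beta\in(\alpha,1)$. Call $k$ *testable* if $\mathcal P_{n,0}(k,k+1)\ge\beta$, and let $N_n(d)$ be the number of testable $k$. Let $r_1\le\infty$ be the first turn of $d$. Put $x_d=0$ if $d_1\ne d_2$, and $x_d=1$ otherwise, and define
$$\kappa_d=\left(\frac{f_X(x_d)}{32\,\sigma^2\,(z_\alpha+\Phi^{-1}(\beta))^2}\right)^{1/5}.$$

**Theorem 3.** *Under Conditions A1 and A2, uniformly over all sign sequences $d$,*
$$N_n(d)=\min\{r_1,\ \kappa_d\,n^{1/5}\}+o(n^{1/5}),$$
*and only $O(n^{1/6})$ testable orders exceed $r_1$. Consequently $\sup_dN_n(d)\sim\kappa n^{1/5}$ with $\kappa=\max_d\kappa_d$, and either alternating or constant signs attain this rate and constant.*

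The geometric decay in Proposition 4 cannot be replaced by a faster than geometric one.

**Theorem 4.** *Under Conditions A1 and A2, the cyclic signs of Example 2 satisfy $\Delta_0(k,k+1)\asymp\Delta_0(k,\infty)\asymp5^{-k}$ as $k\to\infty$, and*
$$N_n(d)=\frac{\log n}{\log25}+O(1).$$

## 5. CONCLUSION

A joint test such as that of [16] can be written down for any number of consecutive derivative signs. For functions of bounded range observed with Gaussian noise, only $O(n^{1/5})$ of these signs are testable given the preceding ones. We have obtained the sharp constant, the signs that attain it and a test that attains the power envelope.

We have not treated sets $R$ with gaps, for which the maintained classes are larger. Nor do we claim that the logarithm in Proposition 3 or the exponent $1/6$ in Theorem 3 is sharp.

## APPENDIX A

The letters $K$ and $c$ denote positive constants that may change from line to line. They do not depend on $n$, $k$, $k'$ or $d$.

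### A.1. PROOF OF PROPOSITION 1

Given the design, the total variation distance between the laws of the data under $m$ and $g$ is
$$2\Phi(\sqrt V/2)-1\le\sqrt{V/2\pi},\qquad V=\sigma^{-2}\sum_i(m-g)^2(x_i).\tag{A.1}$$
Since $EV=n\|m-g\|^2/\sigma^2$, Jensen's inequality gives (2.1).

For (2.2), write $e_j(x)=(1-x)_+^j$ and work in $L_2(0,\infty)$ with Lebesgue measure. By (B.2), a member of $\mathcal M_k$ with range at most one is a polynomial in $\mathcal M_\infty$ plus a mixture, of mass at most one, of the functions $e_{k-1}(x/\tau)$ with $\tau\le1$. Every dilation of $e_k$, restricted to $[0,1]$, lies in $\mathcal M_{k+1}$. Dilation by $\tau\le1$ does not increase the norm. It therefore suffices to approximate $e_{k-1}$ by a positive multiple of a dilation of $e_k$.

Let $\varphi_\theta(x)=e^{-\theta/2}e_k(e^{-\theta}x)$. This is a twice continuously differentiable orbit of the unitary dilation group. With $\mu=k+1/2$ and dots denoting derivatives in $\theta$,
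$$\dot\varphi_0=ke_{k-1}-\mu e_k,\qquad \ddot\varphi_0=k(k-1)e_{k-2}-2k^2e_{k-1}+\mu^2e_k .$$
Put $\omega=\|\dot\varphi_0\|_2/\|\varphi_0\|_2$. By unitarity, $\ddot\varphi_0+\omega^2\varphi_0$ is orthogonal to $e_k$, and $\rho=\|\ddot\varphi_\theta+\omega^2\varphi_\theta\|_2$ does not depend on $\theta$. Thus $\rho$ is the distance of $k(k-1)e_{k-2}-2k^2e_{k-1}$ from the span of $e_k$. Using $\int e_ie_j=1/(i+j+1)$,
$$\rho^2=k^2\left\{\frac{(k-1)^2}{2k-3}+\frac{2k}{2k-1}-\frac{(2k+1)k^2}{(2k-1)^2}\right\}=\frac{k^2}{(2k-1)^2(2k-3)} .$$

Variation of constants gives
$$\varphi_\theta=\varphi_0\cos\omega\theta+\dot\varphi_0\frac{\sin\omega\theta}\omega+\int_0^\theta\frac{\sin\omega(\theta-t)}\omega(\ddot\varphi_t+\omega^2\varphi_t)\,dt .$$
Choose $\omega\theta=\arctan(\omega/\mu)$. Because $\varphi_0+\dot\varphi_0/\mu=(k/\mu)e_{k-1}$, we obtain
$$\left\|\frac{\varphi_\theta}{\cos\omega\theta}-\frac k\mu e_{k-1}\right\|_2\le\rho\,\frac{\sqrt{1+\omega^2/\mu^2}-1}{\omega^2}\le\frac\rho{2\mu^2}.$$
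Multiplying by $\mu/k$ gives (2.2). ∎

### A.2. PROOF OF THEOREM 1

We use the following fact, which holds uniformly in $j>k$:
$$(j-1)^{-s-1/2}\Big(\frac1{k-1}-\frac1{j-1}\Big)=(1+o(1))\,j^{-s-1/2}\Big(\frac1k-\frac1j\Big).\tag{A.2}$$

*Upper bound.* Let $F_\gamma(z)=(1-\gamma/4)E_\gamma((1-\gamma)z)$. By Lemma 2(a), for $\gamma\le1/2$ the derivative $\partial_\gamma F_\gamma(z)$ is continuous and bounded in modulus by $K(1+z^2)e^{-z/4}$. At $\gamma=0$ it equals $-\psi(z)/4$. Since $\int_0^\infty\psi^2=1/2$, dominated convergence gives, for $\gamma=1/a$,
$$\|F_\gamma(t\,\cdot)-F_{\gamma'}(t\,\cdot)\|=(1+o(1))(\gamma-\gamma')\sqrt{\frac{f_X(0)}{32t}},\tag{A.3}$$
uniformly in $0\le\gamma'<\gamma$ and $t\ge a$. The supremum norm of the difference is at most $K/k$.

Take $\lambda\ge a$. Set $t=\lambda/(1-\gamma)$ and $l=\min\{k'-1,\lceil t\rceil\}$, so that $k\le l\le k'-1$. Then $E_\gamma(\lambda x)=F_\gamma(tx)/(1-\gamma/4)$, and we approximate this function by
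$$g_\lambda(x)=F_{1/l}(tx)/(1-\gamma/4).$$
The function $g_\lambda$ always lies in $\mathcal M_{l+1}$. If $l\ge t$, it is a positive multiple of $(1-\xi x)^l$ with $0<\xi\le1$, and so lies in $\mathcal M_\infty$. For either value of $l$, therefore, $g_\lambda\in\mathcal M_{k'}$. As $t\ge\lambda\ge(1-o(1))l$, (A.2) and (A.3) yield
$$\|E_\gamma(\lambda\,\cdot)-g_\lambda\|\le(1+o(1))\,\lambda^s\sqrt{f_X(0)/32}\ D_s(k,k').$$

Now let $m\in\mathcal M_k$ have $[m]_s\le1$ and the representation (B.2). The nonconstant terms of (B.2) contribute to $[m]_s$ with the same sign, and
$$[E_{1/a}(\lambda\,\cdot)]_s=\lambda^s\prod_{0\le r<s}(1-r/a).\tag{A.4}$$
Hence $\int\lambda^s\nu(d\lambda)\le1+o(1)$. Replacing each $E_\gamma(\lambda\,\cdot)$ in (B.2) by $g_\lambda$ produces $g\in\mathcal M_{k'}$ with
$$\|m-g\|\le(1+o(1))\sqrt{f_X(0)/32}\ D_s(k,k'),\qquad \sup|m-g|\le K/k .\tag{A.5}$$

*Lower bound.* Use (3.2) with $\varepsilon=\Lambda^{-3}$, which is $o(1/a-1/b)$. By Lemma 4, every $g\in\mathcal M_{k'}\subset\mathcal M_{b+1}$ satisfies
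$$\int_0^1W(x)\{g(x)-E_{1/a}(\Lambda x)\}\,dx\ge\Big(\frac18-o(1)\Big)\Big(\frac1a-\frac1b\Big).$$
By the Cauchy–Schwarz inequality and Lemma 4(c), the left side is at most
$$(1+o(1))\,\|g-E_{1/a}(\Lambda\,\cdot)\|\,\sqrt{\Lambda/(2f_X(0))}.$$
Divide by (A.4) with $\lambda=\Lambda$, and use $\Lambda\sim b$ and (A.2). The distance of $m^*$ from $\mathcal M_{k'}$ is then at least $(1-o(1))\sqrt{f_X(0)/32}\,D_s(k,k')$. ∎

### A.3. PROOF OF PROPOSITION 2

Here $\varepsilon\to0$ and $\Lambda h=o(\varepsilon)$, so Lemma 4 applies. On the event in Lemma 3(b), we have $\max|w_i|\le K\Lambda/n$ and
$$\frac{c\Lambda}n\le\sum_iw_i^2\le(1+o(1))\frac\Lambda{2nf_X(0)} .\tag{A.6}$$
The left inequality holds because $W\ge c\Lambda$ on $[0,1/(4\Lambda)]$.

Given the design, the Lyapunov ratio of $\sum w_iu_i$ is at most
$$K\Lambda^2n^{-2}\sum_iE[u_i^4\mid x_i]=O_p(\Lambda^2/n)=o_p(1).$$
Hence $\sum w_iu_i/(\sum w_i^2)^{1/2}$ converges in distribution to $N(0,\sigma^2)$.

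If $m$ is monotone, the squared successive differences of $m(x_{(i)})$ sum to at most $[m]_0^2$. Also, $n^{-1}\sum u_{(i)}u_{(i+1)}$ has mean zero and variance at most $\sigma^4/n$. So $\widehat\sigma\to\sigma$ in probability, uniformly over monotone $m$ with $[m]_0\le B$.

Under $H_0$, Lemma 4(a) gives $\sum w_im(x_i)\ge0$, which proves the first claim. At $m^*$, Lemmas 3(a) and 4(b), together with (A.4), give
$$\sum_iw_im^*(x_i)=-\Big(\frac18+o(1)\Big)\Lambda^{-s}\Big(\frac1a-\frac1b\Big)+O(\Lambda n^{-4/5}).$$
Divide by $\sigma(\sum w_i^2)^{1/2}$ and use (A.6). The result is at most $-(1-o(1))\delta_n+O(\Lambda^{1/2}n^{-3/10})$. The last term tends to zero, and the second claim follows. ∎

### A.4. PROOF OF THEOREM 2

By passing to subsequences, we may assume that $\delta_n\to\delta\in[0,\infty]$.

For the upper bound we may take $\delta<\infty$. Consider any sequence of alternatives $m$, with $g$ as in (A.5) and $V$ as in (A.1). Along a further subsequence, $EV\to v\le\delta^2$. Moreover,
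$$\operatorname{Var}V\le\sigma^{-2}\sup|m-g|^2\,EV\to0 .$$
Given the design, the log likelihood ratio of $m$ to $g$ is $N(-V/2,V)$ under $g$ and $N(V/2,V)$ under $m$. By the Neyman–Pearson lemma, the limiting power of tests with level $\alpha$ at $g$ is at most $\Phi(\sqrt v-z_\alpha)\le\Phi(\delta-z_\alpha)$.

For the lower bound we may take $\delta>0$, since the constant test has power $\alpha$. As $D_s\le k^{-3/2}$, we then have $k=O(n^{1/3})$. Use (3.4) with $\sigma$ in place of $\widehat\sigma$. For large $n$, Lemma 4(a) and A2 show that its conditional rejection probability is at most $\alpha$ on all of $\mathcal M_{k'}$. Its power at $m^*$ is bounded below as in Section A.3. ∎

### A.5. PROOF OF PROPOSITION 3

Put $\eta=n^{-1/2}\log^2n$ and $r=\lceil\frac12\log n\rceil$, so that $r\le k-1$ for large $n$. Let $t_0$ be a power of $1/2$ in $[\eta^2,2\eta^2]$. Let $\mathcal V$ consist of the functions that are constant on $[0,t_0]$ and are polynomials of degree below $r$ on each of $(t_0,2t_0],\dots,(1/2,1]$. Its dimension is $Q\le K\log^2n$.

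Let $g\in\mathcal M_k$ with $[g]_0\le1$. Every term in the Taylor expansion of $g(0)-g(x)$ about $x$ is nonnegative, so $|g^{(r)}(x)|\le r!/x^r$. Interpolation at Chebyshev nodes on $[t,2t]$ therefore has error at most $2\cdot4^{-r}$. Hence some $v\in\mathcal V$ satisfies
$$|g(x)-v(x)|\le\mathcal I(x\le t_0)+2n^{-1/2}.$$
The right side has norm at most $K\eta$. With probability tending to one, the same is true of its empirical norm $\|\cdot\|_n$.

We use the following consequence of Theorem 1 of Cohen et al. [6]. If $\sup v^2\le B\|v\|^2$ on a $Q$-dimensional space, then with probability at least $1-2Qe^{-cn/B}$ we have $\|v\|_n^2\ge\|v\|^2/2$ on the whole space. Expansion in Legendre polynomials shows that we can take $B=Kr^2/t_0\le Kn/\log^2n$. So this probability tends to one.

Let $\Pi$ be the empirical projection on $\mathcal V$. Reject when
$$\inf\{\|\Pi(y-g)\|_n:\ g\in\mathcal M_{k'},\ [g]_0\le1\}>\eta .$$
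Since $E\|\Pi u\|_n^2\le\sigma^2Q/n=o(\eta^2)$, the null rejection probability tends to zero. On the events above,
$$\|\Pi(m-g)\|_n\ge\tfrac12\|m-g\|-K\eta$$
for all $m,g\in\mathcal M_k$ of range at most one. This gives the claim on power. ∎

### A.6. PROOF OF PROPOSITION 4

The maps $m\mapsto-m$ and $x\mapsto1-x$ preserve the turns, so we may take $d_1=-1$ and $d_2=1$. In Lemma 1 there are then $p+1$ intervals, with $\ell_1\ge2$ and last length $\ell=k-r$. We use the notation of Lemma 5.

A member of $\mathcal M_k$ with range at most one is a polynomial in $\mathcal M_\infty$ plus a mixture, of mass at most one, of the functions $H_{p+1,y}$. The function $H_{p+1,0}$ is a polynomial of degree $k-1$ in $\mathcal M_k$, so it lies in $\mathcal M_\infty$. The first claim now follows from Lemma 5(a). It implies the second when $\ell\le2$.

Let $\ell\ge3$, and suppose that $k$ is not a turn. Fix $y$ and put
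$$\lambda=\frac{\ell-1}{1-y},\qquad F(x)=E_{1/(\ell-1)}(\lambda x),\qquad G(x)=E_{1/\ell}(\lambda x).$$
Let $\nu_F$ and $\nu_G$ be the probability measures with densities $A_pF/Z_F$ and $A_pG/Z_G$, where $Z_F$ and $Z_G$ are normalizing constants. Then $H_{p+1,y}=\int H_{p,x}\,\nu_F(dx)$. The function $\int H_{p,x}\,\nu_G(dx)$ is a positive multiple of $T_{\ell_1}\cdots T_{\ell_p}G$, and so belongs to $\mathcal M_{k+1}$ by Lemma 1. Subtract $H_{p,0}$ inside both integrals. By Lemma 5(b), the two functions differ by at most
$$K\vartheta^p\int x\,|\nu_F-\nu_G|(dx).\tag{A.7}$$

Let $Z=\int_0^{1/\lambda}A_p$. Then $Z_G\ge Z_F\ge Z/4$. Because $A_p$ is nonincreasing, summing over intervals of length $1/\lambda$ gives
$$\int A_p(x)(\lambda x)^je^{-\lambda x/2}dx\le KZ,\qquad 0\le j\le3 .$$
By Lemma 2(a), $0\le G-F\le K\ell^{-2}(\lambda x)^2e^{-\lambda x/2}$ and $G\le e^{-\lambda x}$. Finally,
$$|\nu_F-\nu_G|(dx)\le\frac{A_p(G-F)}{Z_F}\,dx+\frac{Z_G-Z_F}{Z_F}\,\nu_G(dx).$$
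So the integral in (A.7) is at most $K\ell^{-2}/\lambda\le K\ell^{-3}$. ∎

### A.7. PROOF OF THEOREM 3

By (2.1), a testable order has $\Delta_0(k,k+1)\ge cn^{-1/2}$. Consider the orders with exactly $p\ge1$ turns below them. By Proposition 4, none is testable if $p>K\log n$. For smaller $p$, at most one of them is itself a turn, and at most $K(n^{1/2}\vartheta^p)^{1/3}$ of the others are testable. Summing over $p$ shows that $O(n^{1/6})$ testable orders exceed $r_1$.

If $k<r_1$, then $d_1,\dots,d_{k+1}$ agree with one of the four sequences without turns. After a change of sign and a reflection where needed, Theorem 2 applies with $f_X(x_d)$ in place of $f_X(0)$. It holds along arbitrary sequences $k\to\infty$, and hence uniformly in $k\ge\log n$.

Now $D_0(k,k+1)\sim k^{-5/2}$. Fix $\zeta\in(0,1)$. For large $n$, an order $k<r_1$ is therefore testable if $\log n\le k\le(1-\zeta)\kappa_dn^{1/5}$, and is not testable if $k\ge(1+\zeta)\kappa_dn^{1/5}$. Letting $\zeta\to0$ completes the proof. ∎

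### A.8. PROOF OF THEOREM 4

Lemma 1 applies with all lengths equal to one. Let $J$ run over $1,-3,5,-7,\dots$, and put $\chi_J(x)=\cos(J\pi x/2)$. The functions $\sqrt2\chi_J$ form an orthonormal basis of $L_2[0,1]$, and $(\pi/2)T_1\chi_J=\chi_J/J$. For $0\le t<1$, define
$$V_{r,t}=2\sum_JJ^{-r}\frac{\chi_J(t)}{\chi_1(t)}\chi_J,\qquad G_r=V_{r,0}.$$
Thus $V_{r,t}$ is a positive multiple of the kernel of $T_1^r$ at $(\cdot,t)$, and $G_1$ is constant. By Lemma 1, $\mathcal M_k$ is generated by the constants, $G_2,\dots,G_{k-1}$ and the $V_{k,t}$. Since $|\chi_J|\le|J|\chi_1$ on $[0,1]$, we have $1\le[V_{r,t}]_0\le3$ for $r\ge3$. Also $[G_2]_0\le3$.

*Upper bound.* The ratio $\chi_{-3}(t)/\chi_1(t)$ lies in $[-3,1]$. So some convex combination of $G_k$ and $G_{k-1}$, which both lie in $\mathcal M_\infty$, has the same coefficients as $V_{k,t}$ at $J=1$ and $J=-3$. The remaining difference is at most $4\sum_{|J|\ge5}|J|^{1-k}\le K5^{-k}$. Hence $\Delta_0(k,\infty)\le K5^{-k}$. By (2.1), no $k>\log n/\log25+K$ is testable.

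*Lower bound.* Let $S_j=3-3(-3)^j+5^j$. Then $S_j\ge\max\{1,5^j/25\}$ for all $j\ge0$, and $S_j\sim5^j$. In this proof, put
$$W=\sum_Ja_JJ^{k+1}\chi_J,\qquad(a_1,a_{-3},a_5,a_{-7})=\big(3,\,-3,\,1,\,-S_k(-7)^{-k}\big),$$
with all other $a_J$ equal to zero. Then $\sup|W|\le K5^k$, and
$$\int WG_{k+1-j}=S_j-S_k(-7)^{j-k}.$$
This vanishes for $j=k$, so $\int W=0$. The ratio $S_k7^{j-k}/S_j$ is $o(1)$ uniformly for $j\le k/2$, and is at most $5/7+o(1)$ for $k/2<j<k$. So $\int WG_r\ge1/4$ for $2\le r\le k$ when $k$ is large. Next, the identity $2\cos\theta-3\cos3\theta+\cos5\theta=16\cos\theta\sin^4\theta$ gives
$$\int WV_{k+1,t}=\sum_Ja_J\frac{\chi_J(t)}{\chi_1(t)}\ge1-7|a_{-7}|\ge\frac14 .$$
Therefore $\int Wg\ge[g]_0/12$ for all $g\in\mathcal M_{k+1}$. On the other hand,
$$\int WV_{k,2/3}=2\sum_Ja_JJ\cos(J\pi/3)=-10+o(1).$$
Hence $\Delta_0(k,k+1)\ge c5^{-k}$ for all $k$ above some $k_0$.

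Let $k>k_0$ and $5^k\le\sqrt n$. Use (3.3) and (3.4) with this $W$ and with $\sigma$ known. By Lemma 3(a), the error due to binning is at most $K5^kh[g]_0=o(1)[g]_0$. So the test has level $\alpha$ on $\mathcal M_{k+1}$ for large $n$. By Lemma 3(b), its power at $V_{k,2/3}/3$ is at least $\Phi(c\sqrt n\,5^{-k}-z_\alpha)-o(1)$. Thus every $k$ with $k_0<k\le\log n/\log25-K$ is testable. ∎

## APPENDIX B

For $\ell\ge1$, define
$$T_\ell g(x)=\int_0^{1-x}(1-x-y)^{\ell-1}g(y)\,dy .$$
Suppose that $d_1=-1$, and put $d_0=1$. Cut $[0,k]$ at the integers $1\le r<k$ for which $d_{r+1}\ne d_{r-1}$. Let $\ell_1,\dots,\ell_P$ be the lengths of the resulting intervals.

**Lemma 1.** *Up to an additive constant, the smooth members of $\mathcal M_k$ are exactly the functions $g_1$ obtained from*
$$g_q(x)=\sum_{0\le j<\ell_q}c_{qj}(1-x)^j+T_{\ell_q}g_{q+1}(x),\qquad1\le q\le P,\tag{B.1}$$
*with $c_{qj}\ge0$ and a smooth $g_{P+1}\ge0$. Each is the sum of $T_{\ell_1}\cdots T_{\ell_P}g_{P+1}$ and a polynomial in $\mathcal M_\infty$. For alternating signs and $k\ge2$, each has the form*
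$$m(x)=m(1)+\sum_{j=1}^{k-2}c_j(1-x)^j+\int_{[k-1,\infty)}E_{1/(k-1)}(\lambda x)\,\nu(d\lambda),\tag{B.2}$$
*where $c_j\ge0$ and $\nu$ is a finite positive measure.*

*Proof.* The signs $d_0,\dots,d_{\ell_1}$ alternate. Taylor's formula at $1$ for $g_1=m-m(1)$ is (B.1), with
$$g_2(y)=(-1)^{\ell_1}m^{(\ell_1)}(1-y)/(\ell_1-1)! .$$
The $r$th derivative of $g_2$ has sign $(-1)^{\ell_1+r}d_{\ell_1+r}$. If $P>1$, this sequence starts with $+,-$, and its cuts are the remaining cuts of $d$ shifted by $\ell_1$. We can therefore iterate. The converse follows by differentiation.

Setting $g_{P+1}=0$ leaves a polynomial of degree below $k$ in $\mathcal M_k$, which lies in $\mathcal M_\infty$. For (B.2), take $P=1$ and substitute $\lambda=(k-1)/(1-y)$. ∎

**Lemma 2.** *(a) On $[0,1)\times[0,\infty)$, the function $E_\gamma(z)$ is continuously differentiable, and*
$$0\le-\partial_\gamma E_\gamma(z)\le z^2e^{-(1-\gamma)z},\qquad|\partial_zE_\gamma(z)|\le e^{-(1-\gamma)z}.$$
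*At $\gamma=0$, $\partial_\gamma E_\gamma(z)=-z^2e^{-z}/2$.*

*(b) For $\gamma,\xi>0$,*
$$\int_0^\infty\psi_\gamma(z)E_\gamma(\xi z)\,dz=\frac{(\xi-1)^2}{(\xi+1)^3}.\tag{B.3}$$
*As $\gamma\to0$, $\psi_\gamma\to\psi$ locally uniformly. For $\gamma\le1/8$, $|\psi_\gamma(z)|\le K(1+z)^{-6}$.*

*Proof.* (a) For $\gamma z<1$, we have $\log E_\gamma(z)=-\int_0^z(1-\gamma t)^{-1}dt$. So
$$0\le-\partial_\gamma\log E_\gamma(z)=\int_0^z\frac{t\,dt}{(1-\gamma t)^2}\le\frac{z^2}{1-\gamma z}.$$
Both bounds now follow from $(1-\gamma z)^{1/\gamma-1}\le e^{-(1-\gamma)z}$. Both derivatives tend to zero as $\gamma z\uparrow1$, which gives continuity.

(b) Changing variable to $(1-\gamma\xi z)/(1+\gamma wz)$ gives the elementary integral
$$(1+\gamma)\int_0^\infty\frac{E_\gamma(\xi z)}{(1+\gamma wz)^{2+1/\gamma}}\,dz=\frac1{\xi+w}.$$
Applying $1+4\partial_w+2\partial_w^2$ at $w=1$ gives (B.3). The convergence is clear from the definition of $\psi_\gamma$, and the bound follows from $(1+\gamma z)^{1/\gamma}\ge(1+z/8)^8$. ∎

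When no bin is empty, let $\widetilde g(x)$ be the average of $g(x_i)$ over the observations in the bin containing $x$.

**Lemma 3.** *Assume Condition A1, and let $w_i$ be given by (3.3) for a bounded function $W$.*

*(a) If no bin is empty, then $\sum w_ig(x_i)=\int W\widetilde g$. For monotone $g$, this differs from $\int Wg$ by at most $h[g]_0\sup|W|$.*

*(b) On an event that does not depend on $W$ and has probability tending to one, $n_I/(n\int_If_X)\to1$ uniformly in $I$. On this event,*
$$\max_i|w_i|\le\frac{K\sup|W|}n,\qquad\sum_iw_i^2\le\frac{1+o(1)}n\int\frac{W^2}{f_X}.$$

*Proof.* The identity in (a) is the definition of $w_i$. The error bound holds because the oscillations of a monotone $g$ over the bins sum to at most $[g]_0$. In (b), the expected counts are at least $cn^{1/10}$, so Chernoff's inequality and a union bound give the event. The last inequality uses $(\int_IW)^2\le\int_IW^2/f_X\cdot\int_If_X$. ∎

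**Lemma 4.** *Let $W$ be given by (3.2), where $k\to\infty$ and $\varepsilon$ is any sequence with $\Lambda^{-3}\le\varepsilon\to0$. Then the following hold eventually.*

*(a) For all $g\in\mathcal M_{b+1}$, $\int Wg\ge0$. If $\Lambda h=o(\varepsilon)$ and no bin is empty, then also $\int W\widetilde g\ge0$.*

*(b) $\int W(x)E_{1/a}(\Lambda x)\,dx=-(\frac18+o(1))(\frac1a-\frac1b)+O(\varepsilon)$.*

*(c) $\int W^2/f_X\sim\Lambda/(2f_X(0))$, $\sup|W|\le K\Lambda$, $\int|W|\le K$, and $W\ge c\Lambda$ on $[0,1/(4\Lambda)]$.*

*Proof.* We have $\int_0^\infty\psi=1$, $\int_0^\infty\psi^2=1/2$ and $\psi>0$ on $[0,1/4]$. Lemma 2(b) then gives $c_0\to1$ and part (c).

For (b), the last two terms of $W$ contribute $O(\varepsilon)+O(e^{-\Lambda/2})=O(\varepsilon)$. By (B.3) with $\xi=1$, the first term contributes $\int_0^\infty\psi_{1/b}(E_{1/a}-E_{1/b})$. By Lemma 2 and dominated convergence, the ratio of this integral to $1/a-1/b$ tends to
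$$-\frac12\int_0^\infty\psi(z)z^2e^{-z}dz=-\frac18 .$$

For (a), both functionals are linear and vanish on constants. By (B.2), it suffices to consider two families:
$$g(x)=(1-x)^\lambda=E_{1/\lambda}(\lambda x)\ \text{ with integer }1\le\lambda<b,\qquad g(x)=E_{1/b}(\lambda x)\ \text{ with }\lambda\ge b .$$
Each such $g$ is nonincreasing and log-concave, and $(1-\lambda x)_+\le g(x)\le e^{-\lambda x}$. To cover the unbinned functional, we allow $\widetilde g=g$ and $h=0$.

We first treat large $\lambda$. Let $x_0=1/(10\Lambda)$. Since $\Lambda h\to0$, we have $\widetilde g\ge g(x_0)$ on $[0,x_0/2]$, and $\widetilde g\le g(2x_0)\le g(x_0)^2$ on $[1/(4\Lambda),1]$. By (c),
$$\int W\widetilde g\ge g(x_0)\,(c-Ke^{-\lambda x_0}).$$
This is nonnegative when $\lambda\ge K_0\Lambda$, for some constant $K_0\ge1$.

Now let $\lambda<K_0\Lambda$. The second term of $W$ contributes at least $\varepsilon/(2K_0)$ to $\int Wg$. The third contributes at least $-c_0e^{-\lambda/2}$. Let $I_1$ be the contribution of the first, and put $\xi=\lambda/\Lambda$.

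If $\lambda\ge b$, then $I_1\ge0$ by (B.3), and $e^{-\lambda/2}=o(\varepsilon)$.

If $\lambda<b$, Lemma 2(a) gives $|E_{1/\lambda}(\xi z)-E_{1/b}(\xi z)|\le\xi^2z^2/\lambda\le z^2/b$. Hence
$$I_1\ge\frac{(1-\xi)^2}{(1+\xi)^3}-\frac Kb .$$
For $\lambda\le\sqrt b$, the right side is $1-o(1)$. For $\sqrt b<\lambda<b$, it is at least $cb^{-1/2}$, because $1-\xi\ge b^{-1/4}/2$. In both ranges it eventually exceeds $c_0e^{-\lambda/2}$.

Thus $\int Wg\ge\varepsilon/(4K_0)$ for all $\lambda<K_0\Lambda$. By Lemma 3(a), binning changes the integral by at most $K\Lambda h=o(\varepsilon)$. ∎

For the last lemma, let $\Gamma_q(x,y)$ be the kernel of $T_{\ell_1}\cdots T_{\ell_q}$. For $0\le y<1$, put
$$A_q(y)=\Gamma_q(0,y),\qquad H_{q,y}=\Gamma_q(\cdot,y)/A_q(y).$$

**Lemma 5.** *Let $\ell_1\ge2$. Each $A_q$ is positive, nonincreasing and log-concave. Each $H_{q,y}$ decreases from one to zero. Moreover, with an absolute constant $K$,*

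*(a) $\sup|H_{q,y}-H_{q,y'}|\le K\vartheta^q$;*

*(b) $\sup|H_{q,y}-H_{q,0}|\le K\vartheta^q\,y$.*

*Proof.* We have $A_1(y)=(1-y)^{\ell_1-1}$ and $A_q=T_{\ell_q}A_{q-1}$. The properties of $A_q$ follow by induction, using Prékopa's [17] theorem that marginals of log-concave functions are log-concave. For $q\ge2$,
$$H_{q,y}=\int H_{q-1,x}\,\pi_q(x\mid y)\,dx,\qquad\pi_q(x\mid y)=\frac{A_{q-1}(x)(1-x-y)_+^{\ell_q-1}}{A_q(y)},$$
where $t_+^0=\mathcal I(t>0)$. Each $\pi_q(\cdot\mid y)$ is a probability density. Since $H_{1,y}(x)=(1-x/(1-y))_+^{\ell_1-1}$, every $H_{q,y}$ decreases from one to zero.

(a) Let $\omega_q=\sup_{y,y'}\sup|H_{q,y}-H_{q,y'}|\le1$. Fix $q\ge2$ and write $\bar A=A_q/A_q(0)$. For $y\le y'$,
$$\pi_q(\cdot\mid y)\ge\frac{A_q(y')}{A_q(y)}\,\pi_q(\cdot\mid y').$$
So the two densities overlap in mass at least $\bar A(y)\bar A(y')$, and
$$\sup|H_{q,y}-H_{q,y'}|\le\{1-\bar A(y)\bar A(y')\}\,\omega_{q-1}.\tag{B.4}$$
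The density $\pi_{q+1}(\cdot\mid t)$ is proportional to $\bar A$ times a nonincreasing function. By Chebyshev's association inequality, the mean of $\bar A$ under this density is at least $\int\bar A^2/\int\bar A$. Log-concavity gives $\bar A(y)^2\ge\bar A(2y)$ for $y<1/2$, so this ratio is at least $1/2$.

Integrate (B.4) over independent $y$ and $y'$ with densities $\pi_{q+1}(\cdot\mid t)$ and $\pi_{q+1}(\cdot\mid t')$. This gives $\omega_{q+1}\le\frac34\omega_{q-1}$, and (a) follows.

(b) For $q=1$, convexity of $(1-x)_+^{\ell_1-1}$ gives $H_{1,y}\le H_{1,0}\le(1-y)H_{1,y}+y$. For $q\ge2$, monotonicity of $A_{q-1}$ gives
$$A_q(y)=(1-y)^{\ell_q}\int_0^1A_{q-1}((1-y)t)(1-t)^{\ell_q-1}dt\ge(1-y)^{\ell_q}A_q(0).$$
Since $1-x-y\le(1-x)(1-y)$, it follows that $(1-y)\pi_q(\cdot\mid y)\le\pi_q(\cdot\mid0)$. These densities therefore overlap in mass at least $1-y$, so $\sup|H_{q,y}-H_{q,0}|\le y\,\omega_{q-1}$. Part (a) completes the proof. ∎

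## REFERENCES

[1] Balabdaoui, F. and Wellner, J. A. (2007). Estimation of a $k$-monotone density: limit distribution theory and the spline connection. *Ann. Statist.* 35.

[2] Baraud, Y., Huet, S. and Laurent, B. (2005). Testing convex hypotheses on the mean of a Gaussian vector. Application to testing qualitative hypotheses on a regression function. *Ann. Statist.* 33.

[3] Boas, R. P. (1971). Signs of derivatives and analytic behavior. *Amer. Math. Monthly* 78.

[4] Caballé, J. and Pomansky, A. (1996). Mixed risk aversion. *J. Econom. Theory* 71.

[5] Chetverikov, D. (2019). Testing regression monotonicity in econometric models. *Econometric Theory* 35.

[6] Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13.

[7] Deck, C. and Schlesinger, H. (2014). Consistency of higher order risk preferences. *Econometrica* 82.

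[8] Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* 23.

[9] Dobrushin, R. L. (1956). Central limit theorem for nonstationary Markov chains I. *Theory Probab. Appl.* 1.

[10] Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.

[11] Eeckhoudt, L. and Schlesinger, H. (2006). Putting risk in its proper place. *Amer. Econom. Rev.* 96.

[12] Fang, Z. and Seo, J. (2021). A projection framework for testing shape restrictions that form convex cones. *Econometrica* 89.

[13] Giguelay, J. and Huet, S. (2018). Testing $k$-monotonicity of a discrete distribution. Application to the estimation of the number of classes in a population. *Comput. Statist. Data Anal.* 127.

[14] Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Stat.* 9.

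[15] Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* 30.

[16] Komarova, T. and Hidalgo, J. (2023). Testing nonparametric shape restrictions. *Ann. Statist.* 51, 2299–2317. We refer to the version of 7 June 2020, arXiv:1909.01675.

[17] Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

[18] Schoenberg, I. J. (1936). On certain two-point expansions of integral functions of exponential type. *Bull. Amer. Math. Soc.* 42.

[19] Sen, R. (2025). Kernel-based nonparametric tests for shape constraints. arXiv:2510.16745.

[20] Williamson, R. E. (1956). Multiply monotone functions and their Laplace transforms. *Duke Math. J.* 23.
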